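\documentclass[11pt,a4paper]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\code}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\LW}{\operatorname{wt}_{\mathsf L}}
\newcommand{\CW}{\operatorname{wt}_{\mathsf{col}}}
\newcommand{\LD}{d_{\mathsf L}}

\title{Sharp bounds for generalized column Lee weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

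\begin{abstract}
Bariffi and Weger introduced the generalized column Lee weights $d_1,d_2,\ldots$ of a linear code over $\Z/q\Z$, for $q$ a prime power. They stated that these weights increase strictly and deduced a Singleton-like bound. We show that both statements fail for every $q\geq4$, and we find the inequalities that replace them. For all $r<K$ we determine the exact maximum of $d_r/d_K$ and construct codes attaining it. For even $q\geq 4$ the maximum is one. For odd $q\geq5$ and $r\geq2$, the largest $K$ for which $d_r=d_K$ can occur is $(r^2-1)2^{r-1}(q-3)+O(r^2)$. For odd $q\geq 5$, the minimum Lee distance of a code of rank $K\geq2$ is at most its column Lee weight minus $K/(2q-2)$. Codes of rate close to one show that this constant is asymptotically best possible as $q$ grows.
\end{abstract}

\maketitle

\section{Introduction}

The Lee metric \cite{lee} measures how far apart two symbols of $\Z/q\Z$ lie on a cycle. Unlike the Hamming weight, the Lee weight is not invariant under multiplication by units. For this reason many classical arguments of coding theory lose their strength in the Lee metric, or fail altogether.

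The Singleton bound is a case in point. Shiromoto \cite{shiromoto} gave a Lee-metric version, and Alderson and Huntemann \cite{AH} refined it. Byrne and Weger \cite{ByW} showed that very few codes attain these bounds. They also gave bounds in terms of the rank, which Alderson \cite{alderson} has since improved.

In the Hamming metric, the Singleton bound follows from the strict growth of the generalized weights \cite{HKM,wei}. The least possible rate of this growth is known exactly, and simplex codes attain it \cite{HKY,HKLY}. Gorla and Ravagnani \cite{GR} extended generalized weights to a wide class of supports over rings, but the Lee weight does not satisfy their axioms. An approach through anticodes was recently developed in \cite{BBCW}.

Bariffi and Weger \cite{BW} proposed three notions of support for the Lee metric. Only one of them, the column support, gives a first generalized weight that always equals the minimum Lee distance. The resulting $r$-th generalized column Lee weight $d_r$ is the least value of $a_1+\cdots+a_n$ for which the box $\prod_j[-a_j,a_j]$ contains generators of a subcode of rank $r$. Proposition~48 and Theorem~49 of \cite{BW} assert that every code of rank $K$ satisfies
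\begin{equation}\label{eq:claim}
d_1(\code)<d_2(\code)<\cdots<d_K(\code)\qquad\text{and}\qquad \LD(\code)\leq\CW(\code)-K+1,
\end{equation}
where $\CW(\code)$ is the column Lee weight of the whole code. Throughout, we refer to the arXiv version of \cite{BW} from July 2023.

In this paper we determine how strong inequalities of this kind can be. Neither assertion in \eqref{eq:claim} holds in general for any prime power $q\geq4$. For even $q\geq 4$, all the weights can coincide. For odd $q\geq5$, the possibility of halving a codeword forces a weaker form of growth. Our main result, Theorems~\ref{thm:upper} and~\ref{thm:optimal}, states that for odd $q\geq5$ and all $1\leq r<K$,
\[
\max_{\code}\frac{d_r(\code)}{d_K(\code)}=1-\Delta_q(r,K)
\]
for an explicit rational number $\Delta_q(r,K)$. The maximum is taken over codes of any length and of rank at least $K$. In particular, $d_1\leq\frac{2q-3}{2q-2}\,d_2$, while $d_2=\cdots=d_K$ is possible exactly when $K\leq6q-15$. For these $q$ and $K\geq2$ we obtain the Singleton-like bound
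\[
\LD(\code)\leq\CW(\code)-\left\lceil\frac{K}{2q-2}\right\rceil.
\]
We prove that its constant cannot be improved by more than a factor $1+O(1/\ln q)$ as $q\to\infty$. The join-support and filtration bounds of \cite{BW} do not depend on \eqref{eq:claim}.

The closest earlier constructions are due to Etzion, Vardy and Yaakobi \cite{EVY}, who studied Lee-metric codes generated by weighing matrices. Their codes already contradict \eqref{eq:claim} for primes $q\geq5$, as we observe in Section~\ref{sec:prelim}. Our optimal codes also have generator matrices with entries $0,\pm1$. They exist for every rank over a fixed ring, and the main work is to control all their subcodes of rank $r$. We are not aware of an earlier correction of \eqref{eq:claim}.

Section~\ref{sec:prelim} contains the definitions and first counterexamples, and settles even $q$. We prove the upper bound for odd $q$ in Section~\ref{sec:upper} and construct codes attaining it in Section~\ref{sec:optimal}. Section~\ref{sec:singleton} treats the Singleton-like bound. Section~\ref{sec:comparison} compares the different alphabets, and Section~\ref{sec:conclusions} lists open questions.

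\section{Preliminaries}\label{sec:prelim}

Let $q=p^s$ with $p$ prime, and put $\R=\Z/q\Z$ and $M=\lfloor q/2\rfloor$.

\subsection{Ring-Linear Codes}
A linear code is a submodule $\code\subseteq\R^n$. Its \emph{rank} $K$ is its least number of generators. The rank equals the $\mathbb F_p$-dimension of $\code/p\code$, and also that of the socle $\code\cap p^{s-1}\R^n$. A \emph{generator matrix} is a $K\times n$ matrix whose rows span $\code$. It has no zero row and at least $K$ nonzero columns. The code is \emph{free} if $\code\cong\R^K$.

Let $G$ be a generator matrix, and let $X\in\R^{r\times K}$ have rank $r$ modulo $p$. Then $XG$ generates a subcode of rank $r$, because its rows are independent in $\code/p\code$.

\subsection{Column Lee Weights}
The Lee weight $\|a\|$ of $a\in\R$ is the least absolute value of an integer representing $a$. For a vector $c$ we put
\[
\LW(c)=\sum_i\|c_i\|\qquad\text{and}\qquad\|c\|=\max_i\|c_i\|.
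\]
The minimum Lee distance $\LD(\code)$ is the least value of $\LW$ on the nonzero codewords. The triangle inequality gives
\begin{equation}\label{eq:triangle}
\|w+c\|+\|w-c\|\geq\|2c\|.
\end{equation}
For odd $q$, division of a ring element by $2$ always takes place in $\R$. Thus $\|1/2\|=M$.

\begin{definition}[\cite{BW}]
The \emph{column Lee weight} of a matrix $G$ with columns $c_1,\ldots,c_n$ is $\CW(G)=\sum_j\|c_j\|$. The column Lee weight $\CW(\code)$ of a code is the minimum over its generator matrices. The \emph{$r$-th generalized column Lee weight} $d_r(\code)$ is the least column Lee weight of a subcode of rank $r$.
\end{definition}

By deleting rows we see that every code of rank $K$ satisfies
\begin{equation}\label{eq:chain}
\LD(\code)=d_1(\code)\leq\cdots\leq d_K(\code)\leq\CW(\code)\qquad\text{and}\qquad K\leq\CW(\code).
\end{equation}

\subsection{Known Cases and First Counterexamples}
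For $q\in\{2,3\}$ the $d_r$ are the generalized Hamming weights. Hence \eqref{eq:claim} holds \cite{wei}, and the maximum of $d_r/d_K$ is $(1-q^{-r})/(1-q^{-K})$ \cite{HKY,HKLY}. The other powers of two behave very differently.

\begin{proposition}\label{prop:even}
Let $q=2^s\geq4$. For every $K\geq1$ there is a code of rank $K$ with $d_1(\code)=\cdots=d_K(\code)=\CW(\code)$.
\end{proposition}

\begin{proof}
Let the columns of $G$ be the $n=2^K$ vectors in $\{\pm1\}^K$, and let $x\in\R^K$. If $2x_j\neq0$ for some $j$, then $\|2x_j\|\geq2$. We pair the columns that differ only in row $j$, and \eqref{eq:triangle} gives $\LW(xG)\geq n$. If $2x=0$, then $xG$ is a constant vector. Hence every nonzero codeword has Lee weight at least $n=\CW(G)$. Moreover, $xG=0$ forces $2x=0$ and so $x\equiv0\pmod2$. The rank is therefore $K$, and \eqref{eq:chain} completes the proof.
\end{proof}

For an odd prime $p$, a conference matrix of order $p+1$ generates a code over $\mathbb F_p$ of dimension $(p+1)/2$ and minimum Lee distance $p$ \cite[Theorems 1 and 4]{EVY}. Its column Lee weight is $p+1$, so \eqref{eq:claim} fails when $p\geq5$. The next example covers all odd $q\geq5$.

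\begin{example}\label{ex:small}
Let $q\geq5$ be odd, and let $I$ and $J$ be the identity and all-one matrices of order $3$. The matrix $(J-I\mid J-2I)$ generates a free code of rank $3$ and column Lee weight $6$. Its codewords are the pairs $(x,y)$ with $y=x(2I-J/2)$, or equivalently $x=y(I+J)/2$.

A nonzero codeword of Lee weight at most $4$ would have $\LW(x)\leq2$ or $\LW(y)=1$. Up to sign and permutation, the nonzero codewords with this property are
\begin{gather*}
(1,0,0\mid\tfrac32,-\tfrac12,-\tfrac12),\qquad(2,0,0\mid3,-1,-1),\qquad(1,1,0\mid1,1,-1),\\
(1,-1,0\mid2,-2,0),\qquad(1,\tfrac12,\tfrac12\mid1,0,0).
\end{gather*}
Each has Lee weight at least $5$. Thus $\LD(\code)=5>6-3+1$, and both parts of \eqref{eq:claim} fail.
\end{example}

\section{Upper Bound for Odd Moduli}\label{sec:upper}

In Sections~\ref{sec:upper} and~\ref{sec:optimal} we fix an odd prime power $q=2M+1\geq5$ and integers $1\leq r<K$.

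\subsection{The Constant}
For a real number $z\in[0,K]$, let $Z_z$ be a random subset of $\{1,\ldots,K\}$ chosen as follows. Its size is $\lfloor z\rfloor$ or $\lceil z\rceil$, with mean $z$, and given its size it is uniform. Let $P_k(z)$ be the probability that $Z_z$ contains a given set of $k$ elements. Then $P_k(z)=\binom zk/\binom Kk$ for integer $z$, and $P_k$ is linear between consecutive integers. In particular, $P_k$ is convex. Maclaurin's inequality for the $K$ numbers $1,\ldots,1,z-\lfloor z\rfloor,0,\ldots,0$ with sum $z$ gives
\begin{equation}\label{eq:maclaurin}
P_k(z)\leq(z/K)^k,\qquad\text{with equality for }k=1.
\end{equation}
We define the convex functions
\[
\alpha(z)=P_r(z),\qquad v(z)=P_{r+1}(z),\qquad u(z)=P_{r+1}(K-z).
\]
Here $u(z)$ is the probability that $Z_z$ avoids $r+1$ given elements. We also need the convex function
\begin{equation}\label{eq:beta}
\beta=2^{-r}u+v-(M-1)(1-u-v)=2^{-r}-(M-1+2^{-r})(1-u)+Mv.
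\end{equation}

\begin{definition}
Let $z^*$ be the least solution of $\alpha(z)=\beta(z)$. We put
\[
\Delta=\Delta_q(r,K)=\alpha(z^*),\qquad\eps=z^*/K,\qquad D=2^r(M-1)=2^{r-1}(q-3).
\]
\end{definition}

\begin{lemma}\label{lem:eps}
The number $z^*$ exists, and it is positive and rational. Moreover:
\begin{enumerate}
\item If $r=1$, then $\Delta=\eps$ and $\frac1{4M}\leq\eps\leq\frac1{4M-1}\leq\frac17$. We have $\eps=\frac1{4M}$ for $K\leq4M$, and $\eps\to\frac1{4M-1}$ as $K\to\infty$.
\item If $r\geq2$, then $\eps\leq\frac1{3D+1}\leq\min\{\frac1{13},\frac1{3r+1},\frac1{4M-1}\}$.
\item If $r=2$, then $\eps\geq\frac1{12M-8}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $\beta-\alpha$ is piecewise linear with rational coefficients, and it is positive at $0$. So its least zero, if there is one, is positive and rational. Write $t=z/K$.

For $r=1$ we have $\alpha=t$ and $u=1-2t+v$. Hence
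\[
\beta-\alpha=\tfrac12-2Mt+(2M-\tfrac12)v.
\]
As $0\leq v\leq t^2$, this lies between $\frac12(1-4Mt)$ and $\frac12(1-t)(1-(4M-1)t)$. Since $v=0$ for $z\leq1$, and $v=t^2+O(1/K)$ uniformly in $t$, statement (1) follows.

For $r\geq2$, inequality \eqref{eq:maclaurin} gives $1-u-v\geq1-(1-t)^3-t^3=3t(1-t)$. Using $0\leq v\leq\alpha$ we obtain
\[
2^r(\beta-\alpha)\leq u-D(1-u-v)\leq1-3(D+1)t(1-t).
\]
The right side is negative at $t=1/(3D+1)$, which proves (2).

For $r=2$, we have $\eps/4\geq\eps^2\geq\alpha(z^*)=\beta(z^*)\geq\frac14-3\eps(M-\frac34)$. This is (3).
\end{proof}

\subsection{The Bound}
In the Hamming metric one averages over all subcodes of dimension $r$. We average over two small families of subcodes instead, and balance one against the other.

\begin{theorem}\label{thm:upper}
Let $q\geq5$ be an odd prime power and $1\leq r<K$. Every linear code over $\Z/q\Z$ of rank at least $K$ satisfies
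\[
d_r(\code)\leq\bigl(1-\Delta_q(r,K)\bigr)\,d_K(\code).
\]
\end{theorem}

\begin{proof}
Let $G$ be a generator matrix of a subcode of rank $K$ with $\CW(G)=d_K(\code)$. Let $G'$ consist of $r$ distinct rows of $G$ chosen uniformly at random. Let $G''$ have the rows $(g_0+\sigma_ig_i)/2$ for $1\leq i\leq r$, where $g_0,\ldots,g_r$ are uniformly chosen distinct rows of $G$ and the $\sigma_i$ are independent uniform signs. Both matrices generate subcodes of rank $r$.

Consider a column $c$ of $G$ with $\|c\|=a\geq1$, and let $z$ be its number of entries of Lee weight less than $a$. Let $c'$ and $c''$ be the corresponding columns of $G'$ and $G''$. Then
\[
a-\E\|c'\|\geq\alpha(z).
\]
With probability $u(z)$, the $r+1$ entries used for $c''$ all equal $\pm a$. In that case $\|c''\|\leq a$, and $c''=0$ with probability $2^{-r}$. If $a=1$, then with probability $v(z)$ these entries all vanish, and so does $c''$. In all other cases we use $\|c''\|\leq M$. Therefore
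\[
a-\E\|c''\|\geq\beta(z)\qquad\text{if }a=1.
\]
For $a\geq2$ we get
\[
a-\E\|c''\|\geq a2^{-r}-(M-a+a2^{-r})(1-u(z))\geq(a-1)2^{-r}+\widetilde\beta(z),
\]
where $\widetilde\beta=2^{-r}-(M-2+2^{1-r})(1-u)$ is convex.

Let $m$ be the integer with $m<z^*\leq m+1$, and let a dot denote the slope on $[m,m+1]$. Then
\[
\dot u=-\binom{K-m-1}{r}\Big/\binom K{r+1},\qquad\dot v=\binom mr\Big/\binom K{r+1}.
\]
From $\beta(m)>\alpha(m)\geq v(m)$ we get $u(m)>0$, and so $\dot u<0$. Lemma~\ref{lem:eps} gives $K>(4M-1)m$. Hence $K-m-1\geq2Mm$, which implies $M\dot v\leq|\dot u|/2$. The concave function
\[
\widetilde\beta-\beta=(1-2^{-r})(1-u)-Mv
\]
thus has nonnegative slope on $[m,m+1]$. It vanishes at $0$, so it is nonnegative on $[0,m+1]$. Since $\widetilde\beta$ has negative slope on $[m,m+1]$, we also have $\dot\beta<0$.

Put $\lambda=-\dot\alpha/\dot\beta\geq0$. We claim that, on all of $[0,K]$,
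\begin{equation}\label{eq:three}
\alpha+\lambda\beta\geq(1+\lambda)\Delta,\qquad\alpha+\lambda\widetilde\beta\geq(1+\lambda)\Delta,\qquad\lambda2^{-r}\geq(1+\lambda)\Delta.
\end{equation}
The function $\alpha+\lambda\beta$ is convex and equals $(1+\lambda)\Delta$ on $[m,m+1]$, which gives the first inequality. Its value at $0$ gives the third. The second follows from the first on $[0,m+1]$. It persists beyond $m+1$ because $\alpha+\lambda\widetilde\beta$ is convex with nonnegative slope on $[m,m+1]$.

By \eqref{eq:three}, every column satisfies
\[
(a-\E\|c'\|)+\lambda(a-\E\|c''\|)\geq(1+\lambda)\Delta a.
\]
Summing over the columns yields $(1+\lambda)(d_K-d_r)\geq(1+\lambda)\Delta\,d_K$.
\end{proof}

\section{Optimal Codes}\label{sec:optimal}

\subsection{Construction}
Put $Z=Z_{z^*}$. Let $\xi\in\{0,\pm1\}^K$ be the random column vector that vanishes on $Z$ and has independent uniform signs elsewhere. Since $z^*$ is rational, so are all the probabilities of $\xi$. We can therefore choose a $K\times n$ matrix $G$ such that a uniformly random column of $G$ has the distribution of $\xi$. Let $\code_{r,K}$ be the code spanned by its rows.

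\begin{theorem}\label{thm:optimal}
Let $q\geq5$ be an odd prime power and $1\leq r<K$. The code $\code_{r,K}$ is free of rank $K$, and
\[
d_K(\code_{r,K})=\CW(\code_{r,K})=n,\qquad d_r(\code_{r,K})=\bigl(1-\Delta_q(r,K)\bigr)\,n.
\]
\end{theorem}

The theorem rests on the following inequality.

\begin{proposition}\label{prop:key}
If the rows of $X\in\R^{r\times K}$ span a module of rank $r$, then $\E\|X\xi\|\geq1-\Delta$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:optimal}]
For each $j$, two columns of $G$ differ exactly in the sign of a nonzero $j$-th entry. So $G$ has rank $K$ modulo $p$, and the code is free of rank $K$. As $z^*\leq K/7$, no column of $G$ is zero. Every subcode of rank $K$ contains the socle $p^{s-1}\code_{r,K}$, which has full support. Hence $n\leq d_K\leq\CW(\code_{r,K})\leq\CW(G)=n$.

Every generator matrix of a subcode of rank $r$ has the form $XG$, with $X$ as in Proposition~\ref{prop:key}. Its column Lee weight is $n\,\E\|X\xi\|\geq(1-\Delta)n$. Theorem~\ref{thm:upper} gives the reverse inequality for $d_r$.
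\end{proof}

To prove Proposition~\ref{prop:key}, we fix $X$ and put
\[
Y=\|X\xi\|,\qquad\Gamma=\E(1-Y).
\]
We must show that $\Gamma\leq\Delta$. We write $\E[\,\cdot\,;A]$ for an expectation restricted to the event $A$. By \eqref{eq:maclaurin}, a given index lies in $Z$ with probability $\eps$, and two given indices both do so with probability at most $\eps^2$. We use this and Lemma~\ref{lem:eps} throughout.

Call a column $c$ of $X$ \emph{heavy} if $\|2c\|\geq2$. All other columns have entries in $\{0,\pm\frac12\}$.

\subsection{Matrices with a Heavy Column}

\begin{lemma}\label{lem:heavy}
If $X$ has a heavy column, then $\Gamma\leq\Delta$.
\end{lemma}

\begin{proof}
If the index of some heavy column lies outside $Z$, then $\E[Y\mid Z]\geq1$ by \eqref{eq:triangle}. So if there are at least $r$ heavy columns, then $\Gamma\leq P_r(z^*)=\Delta$.

Otherwise $r\geq2$, and so $\eps\leq\frac1{13}$. Let column $i$ be heavy. Since $X$ has at least $r$ nonzero columns, some nonzero column $j$ is not heavy. At most one of the two choices $\xi_j=\pm1$ can give $Y=0$. Therefore
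\begin{equation}\label{eq:iinZ}
\E[1-Y;\,i\in Z]\leq\tfrac12\prob(i\in Z,\,j\notin Z)+\prob(i,j\in Z)\leq\tfrac12(\eps+\eps^2).
\end{equation}

Choose a row $x$ of $X$ with $x_j=\pm\frac12$. Write $x\xi=b\xi_i+w$, where $b=x_i$, and put
\[
\chi(y)=\max\{0,\ \|y+b\|+\|y-b\|-2\},\qquad F=\E[\chi(w);\,i\notin Z].
\]
The two values of $Y$ for $\xi_i=\pm1$ add up to at least $2$, and also to at least $\|w+b\|+\|w-b\|$. Hence $\E[1-Y;\,i\notin Z]\leq-F/2$. By \eqref{eq:iinZ}, it suffices to prove $F\geq\eps+\eps^2$, since then $\Gamma\leq0$.

The function $\chi$ takes integer values. Its zero set is $\{0,\pm1\}$ if $b\in\{0,\pm1\}$, it is $\{\pm\frac12\}$ if $b=\pm\frac12$, and it is empty otherwise. Let $k\geq1$ be the number of nonzero coefficients of $w$.

\emph{Case $k\geq3$.} With probability at least $1-4\eps$, the set $Z$ avoids $i$, $j$ and two further fixed indices occurring in $w$. Fix everything except the signs at the last three indices. The two further signs give at least three values of $w$, as $q$ is odd. Changing $\xi_j$ shifts this set of values by $\pm1$, so the eight sign choices give at least four values. One of them is not a zero of $\chi$. Hence $F\geq(1-4\eps)/8$.

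\emph{Case $k=2$.} Let $w=x_j\xi_j+x_l\xi_l$. If one of the values $\pm x_j\pm x_l$ is not a zero of $\chi$, then $F\geq(1-3\eps)/4$. Otherwise there are exactly three such values, so $x_l=\pm\frac12$ and the zero set is $\{0,\pm1\}$. If exactly one of $j,l$ lies in $Z$, then $w=\pm\frac12$ is not in this set. Hence $F\geq2(\eps-2\eps^2)$.

\emph{Case $k=1$.} If $b\neq\pm\frac12$, then $\chi(\pm\frac12)\geq1$ and $F\geq1-2\eps$. If $b=\pm\frac12$, then $\chi(0)=2M-2\geq2$ and $F\geq2(\eps-\eps^2)$.

Each of these lower bounds is at least $\eps+\eps^2$ when $\eps\leq\frac1{13}$.
\end{proof}

\subsection{Matrices without a Heavy Column}
From now on all entries of $X$ lie in $\{0,\pm\frac12\}$. Let $S_k$ be a sum of $k$ independent uniform signs, and put
\[
\phi(k)=\E\|S_k/2\|,\qquad\psi(k)=\min_{w\in\R}\E\|w+S_k/2\|.
\]
Clearly $\phi\geq\psi$. Conditioning on one sign shows that $\psi$ is non-decreasing.

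\begin{lemma}\label{lem:values}
For all odd $q\geq5$ we have the following lower bounds.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|ccccc}
k&1&3&5&7&9\\\hline
\psi(k)\geq&\frac12&\frac34&\frac{29}{32}&\frac{129}{128}&\frac{275}{256}\\
\phi(k)\geq&M&M-\frac14&M-\frac7{16}&M-\frac{19}{32}&
\end{array}
\]
\end{lemma}

\begin{proof}
For odd $k$ we have $\|S_k/2\|\geq M-(|S_k|-1)/2$. Since $\E|S_k|=1,\frac32,\frac{15}8,\frac{35}{16}$ for $k=1,3,5,7$, the second row follows.

For the first row, note that $w+S_k/2$ is a translate of a binomial variable modulo $q$. Add up the coefficients $\binom kj$ according to the residue of $j$, which merges terms only when $q\leq9$. For $k=1,3,5,7,9$, a single residue receives at most $1,3,10,35,127$. Three consecutive residues together receive at most $2,7,25,92,347$. Now apply $\|y\|\geq2-\mathbf 1_{y=0}-\mathbf 1_{\|y\|\leq1}$.
\end{proof}

Let $x$ be a row of $X$ of Hamming weight $k$, and let $\nu$ be the number of indices of its support that lie in $Z$. Then
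\begin{equation}\label{eq:row}
\E[Y\mid Z]\geq\phi(k-\nu),\qquad\E\nu=k\eps,\qquad\E\tbinom\nu2\leq\tbinom k2\eps^2.
\end{equation}

\begin{lemma}\label{lem:generic}
If some row has Hamming weight $k\notin\{2,4,6\}$, then $\Gamma\leq\Delta$.
\end{lemma}

\begin{proof}
If $k\geq9$, we fix nine indices of the support and let $\nu$ count only those among them that lie in $Z$. Conditioning on the other signs gives $\E[Y\mid Z]\geq\psi(9-\nu)$, and the moment bounds in \eqref{eq:row} hold with $9$ in place of $k$.

Lemma~\ref{lem:values} gives the inequalities in the middle column below, for every possible value of $\nu$. Taking expectations gives the last column.
\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{l|l|l}
k\in\{1,3,5,7\}&\phi(k-\nu)\geq\frac75-\frac{7\nu}{2k}&\E Y\geq\frac75-\frac72\eps\\
k=8&\phi(8-\nu)\geq1+\frac25\nu-\frac9{10}\binom\nu2&\E Y\geq1+\frac{16}5\eps-\frac{126}5\eps^2\\
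k\geq9&\psi(9-\nu)\geq\frac{16-\nu}{15}-\frac1{72}\binom\nu2&\E Y\geq\frac{16}{15}-\frac35\eps-\frac12\eps^2
\end{array}
\]
In the first two rows only $\nu\leq2$ needs checking, since the minorant is negative for larger $\nu$.

If $r\geq2$, then $\eps\leq\frac1{13}$ and all three bounds are at least $1$. If $r=1$, then $\eps\leq\frac17$ and all three are at least $1-\eps=1-\Delta$.
\end{proof}

For weights $4$ and $6$ we also use the other rows, through a standard observation as in Odlyzko \cite{odlyzko}. The socle of the row span of $X$ is a code of dimension $r$ over $\mathbb F_p$. Let $I$ be a subset of one of its information sets. If $X\xi=0$, then $\xi$ is orthogonal to this code modulo $p$, so the entries of $\xi$ in $I$ are determined by the others. Thus
\begin{equation}\label{eq:odlyzko}
\prob(Y=0\mid Z)\leq2^{-|I|}\qquad\text{whenever }Z\cap I=\emptyset.
\end{equation}

\begin{lemma}\label{lem:foursix}
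If some row has Hamming weight $k\in\{4,6\}$, then $\Gamma\leq\Delta$.
\end{lemma}

\begin{proof}
Put $\Gamma_0=\E[1-Y;\,\nu=0]$ and
\[
\rho=\prob(\nu=1)\geq\E\nu-2\,\E\tbinom\nu2\geq k\eps\bigl(1-(k-1)\eps\bigr).
\]
For $\nu\geq2$, Lemma~\ref{lem:values} gives $1-\phi(4-\nu)\leq\frac12\binom\nu2$ and $1-\phi(6-\nu)\leq\frac14\binom\nu2$. By \eqref{eq:row},
\[
\Gamma\leq
\begin{cases}
\Gamma_0-(M-\frac54)\rho+3\eps^2&\text{if }k=4,\\[2pt]
\Gamma_0-(M-\frac{23}{16})\rho+\frac{15}4\eps^2&\text{if }k=6.
\end{cases}
\]
When $\nu=0$, the conditional mean $\E[1-Y\mid Z]$ is at most $\frac14$ for $k=4$ and at most $\frac3{32}$ for $k=6$. In both cases $\prob(|S_k|=4)\geq\frac18$, so we also have
\begin{equation}\label{eq:eighth}
\E[1-Y\mid Z]\leq\prob(Y=0\mid Z)-\tfrac18\qquad\text{when }\nu=0.
\end{equation}

\emph{Case $r=1$.} From $\eps\geq\frac1{4M}$ and $M\geq2$ we get $4\eps(M-\frac54)\geq\frac38$ and $6\eps(M-\frac{23}{16})\geq\frac{27}{64}$. Hence $\Gamma$ is at most
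\[
\tfrac14-\tfrac38(1-3\eps)+3\eps^2\qquad\text{or}\qquad\tfrac3{32}-\tfrac{27}{64}(1-5\eps)+\tfrac{15}4\eps^2,
\]
for $k=4$ or $k=6$ respectively. Both are at most $\eps=\Delta$ when $\eps\leq\frac17$.

\emph{Case $r=2$.} Here $\frac1{12M-8}\leq\eps\leq\frac1{13}$. For $k=6$ we have $6\eps(M-\frac{23}{16})\geq\frac{27}{128}$, so
\[
\Gamma\leq\tfrac3{32}-\tfrac{27}{128}(1-5\eps)+\tfrac{15}4\eps^2<0.
\]
For $k=4$ we apply \eqref{eq:odlyzko} and \eqref{eq:eighth} with $|I|=2$. When $\nu=0$, the conditional mean of $1-Y$ is at most $\frac18$ if $Z$ avoids $I$, and at most $\frac14$ otherwise. Thus $\Gamma_0\leq\frac18(1-\rho)+\frac\eps4$. Since $4\eps(M-\frac98)\geq\frac7{32}$, we obtain
\[
\Gamma\leq\tfrac18+\tfrac\eps4-\tfrac7{32}(1-3\eps)+3\eps^2<0.
\]

\emph{Case $r\geq3$.} We take $|I|=3$. When $\nu=0$ and $Z$ avoids $I$, the conditional mean of $1-Y$ is at most $0$. Hence $\Gamma_0\leq\frac34\eps$. For both values of $k$, the subtracted multiple of $\rho$ is at least $2\eps$, because $M\geq2$ and $\eps\leq\frac1{13}$. Therefore $\Gamma\leq\frac34\eps-2\eps+\frac{15}4\eps^2<0$.
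\end{proof}

\begin{lemma}\label{lem:graph}
If every row has Hamming weight $2$, then $\Gamma\leq\Delta$.
\end{lemma}

\begin{proof}
The supports of the rows are the $r$ edges of a multigraph, whose vertex set $V$ is their union. If some edge has exactly one end in $Z$, then $Y=M$. Let $g$ be the probability that $Y=0$, given that $Z\cap V=\emptyset$.

If the graph is a forest, then $g=2^{-r}$. If it has a cycle, possibly of length two, then $g=0$. Indeed, if the equations along a cycle had a solution in signs, then one of the corresponding rows would be a signed sum of the others. This is impossible for a row span of rank $r$.

If the graph is a tree, then $|V|=r+1$, and $Y=M$ unless $Z$ avoids or contains $V$. Hence $\Gamma\leq\beta(z^*)=\Delta$ by \eqref{eq:beta}.

In the remaining cases $r\geq2$, so $(3r+1)\eps\leq1$. Put $u_V=\prob(Z\cap V=\emptyset)$. The set $Z$ contains an edge with probability at most $r\eps^2$, and $M\leq2(M-1)$. Thus
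\[
\Gamma\leq g\,u_V-(M-1)(1-u_V)+2(M-1)r\eps^2.
\]
If there is a cycle, then $g=0$ and $1-u_V\geq\eps$ give $\Gamma\leq0$. If the graph is a disconnected forest, then $|V|\geq r+2$, and so $u_V\leq u(z^*)-\eps+(r+1)\eps^2$. By \eqref{eq:beta},
\[
\Gamma\leq\beta(z^*)-(M-1)\eps\bigl(1-(3r+1)\eps\bigr)\leq\Delta.\qedhere
\]
\end{proof}

Lemmas~\ref{lem:heavy}, \ref{lem:generic}, \ref{lem:foursix} and~\ref{lem:graph} cover all matrices $X$. This proves Proposition~\ref{prop:key}, and with it Theorem~\ref{thm:optimal}.

\begin{example}
Let $r=1$ and $K=2$, so that $z^*=1/(q-1)$. Up to signs and uniform repetition, the columns of $G$ are $(1,0)^\top$ and $(0,1)^\top$ once each, and $(1,1)^\top$ and $(1,-1)^\top$ each $q-2$ times. This code has $d_1=2q-3$ and $d_2=2q-2$.
\end{example}

\subsection{Equal Generalized Weights}
We can now say exactly what remains of strict monotonicity.

\begin{corollary}\label{cor:plateau}
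Let $q\geq5$ be an odd prime power, $2\leq r<K$ and $D=2^{r-1}(q-3)$. There is a linear code over $\Z/q\Z$ with $d_r=d_K$ if and only if
\[
(D+1)\binom{K-r+1}{r+1}\leq D\binom K{r+1}.
\]
This holds for $K\leq(r^2-1)D$ and fails for $K>(r^2-1)(D+1)$. It is equivalent to $K\leq6q-15$ for $r=2$, and to $K\leq32q-90$ for $r=3$.
\end{corollary}

\begin{proof}
By Theorems~\ref{thm:upper} and~\ref{thm:optimal}, such a code exists if and only if $\Delta=0$, that is, $z^*\leq r-1$. On $[0,r-1]$ we have $\alpha=v=0$, and $2^r\beta=(D+1)u-D$ is non-increasing. So the condition is $u(r-1)\leq D/(D+1)$, as stated. The union bound and \eqref{eq:maclaurin} give
\[
1-\frac{r^2-1}K\leq u(r-1)\leq\Bigl(1-\frac{r-1}K\Bigr)^{r+1}\leq\Bigl(1+\frac{r^2-1}K\Bigr)^{-1},
\]
which yields the two ranges. For $r=2$ the condition reads $K\leq3(D+1)$. For $r=3$ it reads $(K-4)(K-5)\leq D(8K-20)$, which for integers $K\geq4$ means $K\leq8D+6$.
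\end{proof}

\begin{example}
For $r=2$ and $K=6q-15$ we have $z^*=1$. The columns of $G$ are then all vectors in $\{0,\pm1\}^K$ with exactly one zero, and $d_2=\cdots=d_K$. For any $K\geq4$, Corollary~\ref{cor:plateau} with $r=\lfloor\log_2K\rfloor$ gives a code whose $K$ generalized weights take at most $\log_2K$ distinct values.
\end{example}

\section{Singleton-like Bound for the Column Lee Weight}\label{sec:singleton}

Let $\kappa_q$ be the largest constant such that
\[
\LD(\code)\leq\CW(\code)-\kappa_q(K-1)
\]
for all linear codes over $\Z/q\Z$ of any rank $K\geq1$. The bound in \eqref{eq:claim} amounts to $\kappa_q=1$. This is correct for $q\in\{2,3\}$, whereas $\kappa_q=0$ for $q=2^s\geq4$ by Proposition~\ref{prop:even}.

\begin{corollary}\label{cor:singleton}
Let $q\geq5$ be an odd prime power. Every linear code over $\Z/q\Z$ of rank $K\geq2$ satisfies
\[
\LD(\code)\leq\CW(\code)-\left\lceil\frac{\CW(\code)}{2q-2}\right\rceil\leq\CW(\code)-\left\lceil\frac K{2q-2}\right\rceil.
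\]
\end{corollary}

\begin{proof}
Combine Theorem~\ref{thm:upper} with \eqref{eq:chain} and $\Delta_q(1,2)=1/(2q-2)$.
\end{proof}

The codes of Section~\ref{sec:optimal} are long, so they say little about the second inequality. We therefore sample their columns to obtain codes of rate close to one. The proof is a Gilbert--Varshamov argument, with the usual separation of sparse and dense messages. Proposition~\ref{prop:key} handles the sparse ones.

\begin{theorem}\label{thm:rate}
Let $q\geq59$ be an odd prime power, $R=1-4/\ln q$ and $0<\eta<\frac12$. For all sufficiently large $n$ there is a free code $\code\subseteq(\Z/q\Z)^n$ of rank $K=\lfloor Rn\rfloor$ with
\[
\CW(\code)\leq n\qquad\text{and}\qquad\LD(\code)\geq\Bigl(1-\frac1{2q-3}-\eta\Bigr)n.
\]
Consequently,
\[
\frac1{2q-2}\leq\kappa_q\leq\frac1{(2q-3)(1-4/\ln q)}.
\]
\end{theorem}

\begin{proof}
Put $\delta=1/(2q-3)$. Let $\zeta\in\R^K$ have independent entries, equal to $0$ with probability $\delta$ and to each of $\pm1$ with probability $(1-\delta)/2$. We first note that
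\begin{equation}\label{eq:iid}
\E\|x\zeta\|\geq1-\delta\qquad\text{for all nonzero }x\in\R^K.
\end{equation}
To see this, pad $x$ with zeros to length $K'$ and apply Proposition~\ref{prop:key} with parameters $(1,K')$. As $K'\to\infty$, Lemma~\ref{lem:eps} gives $\Delta=\eps\to\delta$, and the first $K$ entries of $\xi$ converge in distribution to $\zeta$.

Let the $n$ columns of $G$ be independent copies of $\zeta$. Call a nonzero $x\in\R^K$ \emph{bad} if $\LW(xG)<(1-\delta-\eta)n$. The \emph{level} of $x$ is the largest $i\in\{0,\ldots,s\}$ such that all but at most $\sqrt n$ entries of $x$ are divisible by $p^i$. There are at most $(q/p^i)^Ke^{o(n)}$ vectors of level $i$.

By \eqref{eq:iid} and Hoeffding's inequality \cite{hoeffding}, any given $x$ is bad with probability at most $e^{-2\eta^2n/M^2}$. So the expected number of bad vectors of level $s$ tends to zero.

Now let $x$ have level $i<s$, and put $Q=p^i$. More than $\sqrt n$ entries of $x$ are not divisible by $pQ$. If $h\in\R$ and $hQ\neq0$, then $hx_j\neq0$ for each of these entries. The Fourier coefficient at $h$ of the distribution of $x\zeta$ thus has absolute value at most $\gamma^{\sqrt n}$, where
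\[
\gamma=\max_{y\neq0}\bigl|\delta+(1-\delta)\cos(2\pi y/q)\bigr|<1.
\]
Hence this distribution differs by $o(1)$, uniformly in $x$, from a mixture of uniform distributions on cosets of $Q\R$.

For $\theta>0$, the sum of $e^{-\theta|y|}$ over a coset of $Q\Z$ is at most $\coth(\theta Q/2)\leq1+2/(\theta Q)$. Therefore
\[
\E e^{-\theta\|x\zeta\|}\leq\frac Qq\,e^{2/(\theta Q)}+o(1).
\]
Markov's inequality with $\theta=\sqrt{2/Q}$ gives
\[
\prob\bigl(\LW(xG)\leq n\bigr)\leq\Bigl(\frac Qq\,e^{\sqrt{8/Q}}+o(1)\Bigr)^n.
\]
The expected number of bad vectors of level $i$ is thus at most
\[
\exp\Bigl(n\bigl(\sqrt{8/Q}-(1-R)\ln(q/Q)+o(1)\bigr)\Bigr).
\]
As $p\geq3$, we have $\sqrt Q\ln(q/Q)\geq\frac34(i+1)(s-i)\ln p\geq\frac34\ln q$. So $(1-R)\ln(q/Q)\geq3/\sqrt Q$, and this expectation also tends to zero.

For large $n$, some $G$ therefore has no bad vector. The map $x\mapsto xG$ is then injective, so $G$ generates a free code of rank $K$ with the stated parameters. Letting $n\to\infty$ and then $\eta\to0$ gives the upper bound on $\kappa_q$. The lower bound follows from Corollary~\ref{cor:singleton}.
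\end{proof}

\section{Comparison of the Bounds}\label{sec:comparison}

Table~\ref{tab:comparison} sets the classical values for $q\in\{2,3\}$ beside the new ones. Every entry is exact, apart from the last one, which is asymptotic as $q\to\infty$.

\begin{table}[ht]
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l||c|c|c|}
\hline
&$q\in\{2,3\}$&$q=2^s\geq4$&odd $q\geq5$\\\hline\hline
maximum of $d_1/d_2$&$\frac q{q+1}$&$1$&$\frac{2q-3}{2q-2}$\\\hline
maximum of $d_1/d_K$, as $K\to\infty$&$\frac{q-1}q$&$1$&$\frac{2q-4}{2q-3}$\\\hline
largest $K$ allowing $d_2=d_K$&$2$&unbounded&$6q-15$\\\hline
largest $K$ allowing $d_3=d_K$&$3$&unbounded&$32q-90$\\\hline
Singleton constant $\kappa_q$&$1$&$0$&$\frac{1+o(1)}{2q}$\\\hline
\end{tabular}
\medskip
\caption{Extremal behaviour of the generalized column Lee weights.}\label{tab:comparison}
\end{table}

According to \eqref{eq:claim}, the ratios $K/\CW(\code)$ and $\LD(\code)/\CW(\code)$ would add up to at most $1+o(1)$ for codes of large rank. By Theorem~\ref{thm:rate}, both can be arbitrarily close to one at the same time when $q$ is large and odd. Hence, for such $q$, no bound in terms of the rank and the column Lee weight alone improves on $\LD(\code)\leq\CW(\code)$ by more than $O(n/q)$ on these codes.

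\section{Conclusions and Future Work}\label{sec:conclusions}

For every prime power $q\geq4$ we have found the best linear inequality between any two generalized column Lee weights, together with codes attaining it. We have also determined the Singleton constant $\kappa_q$, exactly for even $q$ and asymptotically for odd $q$.

Three questions remain for odd $q\geq5$. The first is the exact value of $\kappa_q$. The second is the least length of a code attaining Theorem~\ref{thm:upper}, since our codes have length exponential in $K$. The third is the least number of distinct values among $d_1,\ldots,d_K$. By Corollary~\ref{cor:plateau}, this number tends to infinity with $K$ for fixed $q$, and it is at most $\log_2K$ for $K\geq4$.

\end{document}
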